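# Giant Groups Need Three Dimensions: A Group Formation Game on Poisson Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the group formation game of Wang, Moharrami, Jin, Kempe, Brantingham and Liu on a large random population. Agents with unit resources form a Poisson process of intensity $\lambda$ in $\mathbb R^d$, and each member of a group of $k$ agents and diameter $D$ receives $k/(1+D)^d$. We consider the core-stable equilibrium in which the best available group forms first, with ties broken by size and then lexicographically. Its structure depends on the dimension:

1. For $d\le2$ and every $\lambda$, all groups in a cube of side $n$ have size polylogarithmic in $n$, with high probability. The infinite population has a unique equilibrium of this kind, and it is determined locally.
2. For $d\ge3$, the same holds when $\lambda$ is small. When $\lambda$ is large, with high probability one group contains a constant fraction of all agents.

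This is a counterpart, in coalition formation, of the Imry–Ma dichotomy for disordered magnets. The plane is the borderline case, and we settle it by a renormalization argument based on symmetric chain decompositions.

## I. Introduction

A gang, a club or an alliance becomes stronger by recruiting and harder to hold together as it spreads out. Wang et al. [1] introduced a game that captures this tension, and asked which group structures it produces. They showed that equilibria exist and that, under conditions on the utility, any acyclic pattern of territorial encroachment can be obtained by choosing locations and resources suitably. This leaves open what happens when nobody designs the population. The question we take up is: *does a large, randomly scattered population remain divided into local groups, or does one group take over?*

We give each agent one unit of resource, and each group the utility $k/(1+D)^d$, where $k$ is its size and $D$ its diameter. For $d=1$ this is the utility of Example III.1 in [1]. A region of diameter $D$ holds on the order of $D^d$ agents, so with this exponent neither side of the tradeoff dominates. We study the equilibrium produced by Algorithm 2 of [1] with lexicographic tie-breaking, which we call the *stable partition*. Formal definitions are in Section II.

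For a Poisson population of intensity $\lambda$ in a cube of side $n$, we prove the following, with probability tending to one as $n\to\infty$.

1. If $d\le2$, then for every $\lambda$ all groups have at most $(\log n)^{\alpha}$ members, where $\alpha=\alpha(d,\lambda)$. Away from the boundary, an agent's group can be computed from the agents within distance $(\log n)^\alpha$ of her. The same holds in every dimension at low intensity (Theorem 1).
2. If $d\ge3$ and $\lambda$ exceeds a constant depending on $d$, then some group contains a constant fraction of the population (Theorem 2).

Thus, on a map, no fixed population density is high enough to produce a giant group. One application proposed in [1] is to predict groups from individual data, and Theorem 1 shows that local data suffice in this planar model.

The reason for the dichotomy is a comparison of two terms. The cost $(1+D)^d$ exceeds $D^d$ by a border term of order $D^{d-1}$, which favors merging. The population of a region fluctuates by order $D^{d/2}$, which favors the secession of lucky regions. The border term wins when $d\ge3$, and the two have the same order when $d=2$. This comparison is not a proof, because a giant group recruits only from the agents left after all better groups have departed. Those agents form a dependent process, and the departures could suppress its fluctuations or amplify them. Section III shows that groups stay local unless the remaining agents reach the largest density that stability allows. Section IV rules this out for $d\le2$ and constructs the giant group for $d\ge3$.

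The closest work is [1] and its extension [2], which studies group sizes by simulating 15 randomly placed agents. These games have the common ranking property, for which Farrell and Scotchmer [3] gave the greedy construction of a core-stable partition. Stable matchings and allocations of Poisson points are studied in [4], [5], where the amount assigned to each point is fixed in advance. Our Lemmas 1 and 2 are a quantitative form of the descending-chain argument of [6], [4]. The heuristic above is due to Imry and Ma [7]. For the random-field Ising model it was confirmed by Aizenman and Wehr [8] in two dimensions, and by Imbrie [9] and Bricmont and Kupiainen [10] in three. Those proofs use the Hamiltonian of the spin system and do not apply to a greedy partition, although our hierarchy of bad regions follows the general multiscale strategy of [9], [10]. The second-moment estimate in Lemma 6 is in the spirit of Ginibre's inequality [11], [12], and the use of symmetric chains [13] for anti-concentration goes back to work on the Littlewood–Offord problem [14]. We know of no earlier result on giant groups in this game.

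## II. The Group Formation Game

### A. The model

**Assumption 1.** The population $\eta$ is a Poisson process of intensity $\lambda>0$ on $\mathbb R^d$. Agents are identified with their locations and have unit resources.

**Assumption 2.** Every member of a finite nonempty set $S$ of diameter $D_S$ values it at
$$U_S=\frac{\#S}{(1+D_S)^d}.$$

A *window* is a closed axis-parallel cube or all of $\mathbb R^d$, and $W_n=[-n/2,n/2]^d$. We write $|E|$ for volume, $E^{+w}$ for the $w$-neighborhood of $E$, and $X(E)=\#(X\cap E)$. Let $\kappa$ be the volume of a ball of diameter one. The isodiametric inequality states that $|E|\le\kappa(\operatorname{diam}E)^d$.

The *territory* of $S$ is its convex hull. By Jung's theorem, the smallest ball containing $S$ has radius at most $D_S/\sqrt2$. The concentric ball of radius $D_S/4$ is the *inner ball* of $S$. Adding a point of the territory or of the inner ball does not increase $D_S$.

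Constants $c,C$ and those in $O(\cdot)$ depend only on $d$. The exceptions are Sections III-B and IV-B and probability bounds of the form $O(1/n)$, where they may also depend on $\lambda$ and on the utility thresholds.

### B. Equilibrium and stability

Order finite sets by utility, then by size, and then lexicographically by their sorted lists of members. This gives a strict, translation-invariant order $\succ$.

**Definition 1.** A partition of a population into finite groups is *stable* if every finite nonempty set $S$ of agents meets a group $G\succeq S$.

A finite population has exactly one stable partition, obtained by repeatedly removing the best remaining set. It is a strong acceptance equilibrium [1, Theorem 2]. It is also core stable: no set of agents can all gain by forming a new group.

### C. Outcomes and the ordering of groups

We will stop the greedy process at a utility threshold, and sometimes forbid large groups.

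**Definition 2.** Let $t\in[0,\infty]$ and $r\in[2,\infty]$. Call a finite nonempty set $S$ of agents *eligible* if $U_S>t$ and $D_S\le r$. A *$(t,r)$-outcome* is a family of disjoint eligible sets, called groups, such that every eligible $S$ meets a group $G\succeq S$. Agents in no group are *survivors*. A *$t$-outcome* is a $(t,\infty)$-outcome.

A finite population has exactly one $(t,r)$-outcome. For $s>t$, the groups of utility above $s$ in a $(t,r)$-outcome form an $(s,r)$-outcome. Singletons have utility one, so for $t<1$ the $t$-outcomes are exactly the stable partitions.

The survivors $X$ of a $(t,r)$-outcome satisfy
$$X(B)\le t(1+\operatorname{diam}B)^d\quad\text{for every ball $B$ with }\operatorname{diam}B\le r. \tag{1}$$
No survivor lies in the territory or inner ball of a group, since adding her would improve the group.

A group $H$ is *earlier* than $G$ if $H\succ G$. Let $X_G$ be the set of agents in no group earlier than $G$. For the same reasons, $X_G$ satisfies (1) with $t=U_G$ and avoids the territories of all earlier groups.

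## III. Existence of Equilibria and Locality

### A. Games with bounded diameters

An *ascending $r$-sequence* is a sequence $S_0\prec S_1\prec\cdots$ of subsets of $\eta$ of diameter at most $r$ in which consecutive sets intersect. Put $h=h(r)=r^{C_0}$, where $C_0=C_0(d)$ is large. An agent $x$ is *$r$-calm* if every ascending $r$-sequence with $x\in S_0$ stays in $B(x,h/2)$. This depends only on $\eta\cap B(x,h)$.

**Lemma 1.** *If $r\ge\max(\lambda,C_0)$, then all agents in a given unit cube are $r$-calm with probability at least $1-e^{-r}$.*

*Proof.* Tile space by cubes of side $r$, and consider the tiles within distance $2h$ of the given cube. Except with probability $O(h^de^{-r^2})$, no set of diameter at most $r$ there has more than $r^{d+2}$ agents.

The values $U_S^{-1/d}$ lie in $(0,2r]$. Divide this range into intervals of length $\theta=r^{-4d-8}$. A tile is *open* for an interval $I$ if it contains an agent $a$ for which there are an agent $b\ne a$ and an integer $k\le r^{d+2}$ with
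$$\|a-b\|\le r,\qquad (1+\|a-b\|)k^{-1/d}\in I.$$
This has probability at most $C\lambda^2r^{4d+4}\theta\le1/r$, and depends only on the tile and its neighbors. Consider paths of $r^2$ distinct tiles, starting at a given tile, whose steps move at most three tiles in each coordinate. The probability that some such path is open for $I$ is at most $(Cr^{-c})^{r^2}\le e^{-r^2}$. A union bound over tiles and intervals shows that, with probability at least $1-e^{-r}$, the size bound holds and there is no such open path.

Take an ascending sequence, stopped when it first leaves $B(x,h/2)$. Delete its singletons; consecutive sets still intersect. The sets with $U_S^{-1/d}\in I$ are consecutive, and an endpoint of the diameter of each lies in a tile open for $I$. They therefore cover distance $O(r^3)$. The whole sequence covers distance $O(r^4/\theta)<h/2$, so it never leaves the ball. ∎

The *local game* of an agent $x$ is the $(t,r)$-outcome of $\eta\cap(x+[-h,h]^d)$. Let $X^r_t$ be the set of agents who survive in their own local games. This process is stationary and increases with $t$. We write $\rho_r(t)$ for its intensity. Note that $X^r_\infty=\eta$.

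**Lemma 2.** *Let $x$ be $r$-calm, let $W\supseteq B(x,h)$, and let $r'\ge r$. Consider a $(t,r')$-outcome of $\eta\cap W$ in which no group of diameter above $r$ meets $B(x,h)$. Then $x$ has the same group in this outcome as in her local game, or survives in both.*

*Proof.* Otherwise some group $G_0\ni x$ belongs to exactly one of the two outcomes. Suppose we have found such groups $G_0\prec\dots\prec G_i$, with consecutive ones intersecting. By induction, the hypothesis and calmness imply that $G_i$ has diameter at most $r$ and lies in $B(x,h/2)$. It is thus eligible in both games, and meets a group $G_{i+1}\succ G_i$ of the other outcome. This group also belongs to only one outcome. We obtain infinitely many subsets of the finite set $\eta\cap B(x,h/2)$, a contradiction. ∎

Fix $\varepsilon=1/(200C_0(d+1))$, so that $h(L^\varepsilon)^{2d+2}=L^{1/100}$. Let $\gamma=d-1/4$ for $d\le2$ and $\gamma=d-1.05$ for $d\ge3$.

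**Lemma 3.** *Let $L$ be sufficiently large and $\max(\lambda,C_0)\le r\le L^\varepsilon$. For each $x$ and each $t\in[0,\infty]$, with probability at least $1-\exp(-L^c)$,*
$$\big|X^r_t(K)-\rho_r(t)|K|\big|\le L^\gamma\quad\text{for all convex }K\subseteq B(x,3dL). \tag{2}$$

*Proof.* Tile space by cubes of side $h$. The tiles fall into $4^d$ classes, within each of which the restrictions of $X^r_t$ are independent. Each tile count is dominated by a Poisson variable of mean at most $h^{d+1}$. If a Borel set $E$ meets at most $J$ tiles, Bernstein's inequality gives
$$\mathbb P\Big(\big|X^r_t(E)-\rho_r(t)|E|\big|>y\Big)\le C\exp\big(-cL^{-1/100}\min(y^2/J,\,y)\big). \tag{3}$$

Bronshtein's theorem [15] states that for $d\ge2$ the compact convex subsets of the unit ball have a $\theta$-net, in the Hausdorff metric, of size $\exp(O(\theta^{-(d-1)/2}))$. For $d=1$, size $O(\theta^{-2})$ suffices. Take inner and outer parallel bodies of a net of precision $L^{-1/10}$ for $B(x,3dL)$. This gives $\exp(O(L^{0.55(d-1)}\log L))$ convex sets $K'$ such that every $K$ lies between two of them whose volumes differ by $O(L^{d-1.1})$. Since $\lambda L^{d-1.1}=o(L^\gamma)$, it suffices to bound the error for these sets by $\frac34L^\gamma$.

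A net of precision $L^{1/2}$ has $\exp(O(L^{(d-1)/4}\log L))$ members. For each nonempty $K'$ it has a member $K''$ such that $K'\triangle K''$ meets $O(L^{d-1/2})$ tiles. Apply (3) with $y=L^\gamma/4$ to $K''$, and to $K'\setminus K''$ and $K''\setminus K'$. For $d\ge3$ the exponents have order at least $L^{d-2.11}$ and $L^{d-1.61}$, respectively. For $d\le2$ both have order at least $L^{d-0.51}$. Each exceeds the logarithm of the corresponding number of sets by a power of $L$. ∎

### B. Lowering the threshold

**Definition 3.** A threshold $t\in(0,\infty]$ is *tame* if, for some $\alpha\ge2$, the following holds on an event $T_n$ of probability $1-O(1/n)$. For every window $W$ and every $t$-outcome of $\eta\cap W$, each group meeting $B(0,n)$ has diameter at most $(\log n)^\alpha$.

**Lemma 4.** *If $t$ is tame, then almost surely $\eta$ has exactly one $t$-outcome. Its survivors are stationary, with intensity $\rho(t)=\lim_{r\to\infty}\rho_r(t)$. Moreover, every $t'\in(\kappa\rho(t),t)$ is tame.*

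*Proof.* Let $r=(\log2n)^\alpha$. With probability $1-O(1/n)$, the event $T_{2n}$ holds and all agents in $B(0,n)$ are $r$-calm. By Lemma 2, every $t$-outcome in every window containing $B(0,2n)$ then agrees with the local games of these agents. Almost surely this happens for all large powers of two $n$. Hence the outcomes in growing cubes stabilize, their limit is a $t$-outcome of $\eta$, and every $t$-outcome of $\eta$ equals this limit. Uniqueness gives stationarity, and Cauchy–Schwarz gives $|\rho(t)-\rho_r(t)|=O(n^{-1/2})$.

Now fix a large constant $\alpha'$. Consider powers of two $N\ge n$ and $L$ with $(\log2N)^{\alpha'/2}\le L\le N$, and put $r=(\log2N)^\alpha$. With probability $1-O(1/n)$, the following hold for all such pairs:

- the event $T_{2N}$;
- $r$-calmness of all agents in $B(0,N)$;
- the bound (2), at thresholds $t$ and $\infty$, for all $x\in\mathbb Z^d\cap B(0,2N)$.

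Suppose that a $t'$-outcome in a window $W$ has a group $G$ that meets $B(0,n)$ and has diameter $D>(\log n)^{\alpha'}$. For large $n$, the least powers of two $L\ge D$ and $N\ge n+D$ form one of our pairs. By $T_{2N}$ we have $U_G\le t$, so the members of $G$ survive at threshold $t$. By Lemma 2, each lies in $X^r_t$ or in one of at most $2d$ slabs of width $h$ along $\partial W$. Applying (2) to the territory of $G$ and its intersections with these slabs gives
$$\#G\le\kappa\rho_r(t)D^d+O(hD^{d-1}+L^\gamma)<t'D^d$$
for large $n$. This contradicts $U_G>t'$. ∎

**Proposition 1.** *Either some $t<1$ is tame, or the game **saturates** at some $t\in[1,\kappa\lambda]$. The latter means that almost surely $\eta$ has exactly one $s$-outcome for every $s\ge t$, and that the survivors of the $t$-outcome have intensity $t/\kappa$.*

*Proof.* The threshold $\infty$ is tame, with $\rho(\infty)=\lambda$. Let $t$ be the infimum of the positive numbers above which all thresholds are tame. By Lemma 4, $t\le\kappa\lambda$, and $\kappa\rho(s)\ge t$ for every $s>t$. If $t<1$ we are done.

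Otherwise, for $s\ge t$, the unique $s$-outcome is the union of the outcomes at rational thresholds above $s$. The survivors at $t$ have intensity $\lim_{s\downarrow t}\rho(s)\ge t/\kappa$. The reverse inequality follows from (1) on large balls. ∎

## IV. Structural Properties

### A. The density of survivors

Stability limits the number of survivors in a ball. We first extend this limit to other shapes.

**Lemma 5.** *Let $X$ satisfy (1). Let $\Omega$ be the open $1$-neighborhood of a bounded set $E$, and let $\delta(x)=\operatorname{dist}(x,\Omega^c)$. Then*
$$X(E)\le\frac t\kappa\int_\Omega\Big(1+\frac C{1+\delta(x)}+\frac Cr\Big)dx. \tag{4}$$
*In particular, if $K$ and $H$ are convex, $\operatorname{diam}K\le w$ and $2\le w\le r$, then*
$$X(K\setminus H)\le\frac t\kappa\big(|K\setminus H|+Cw^{d-1}\log w\big). \tag{5}$$

*Proof.* Let $\phi_j$ be the uniform probability density on $B(0,2^j)$. Put $f_0=X*\phi_0$ and $f_j=f_{j-1}*\phi_j$. Convolutions commute and do not increase suprema, so (1) gives
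$$\sup f_j\le(t/\kappa)(1+C2^{-j}+C/r).$$
Let $\Omega_j=\{\delta>2^{j+1}-2\}$. Then $\mathbf 1_{\Omega_j}*\phi_j\le\mathbf 1_{\Omega_{j-1}}$, and hence
$$\int_{\Omega_{j-1}}f_{j-1}-\int_{\Omega_j}f_j=\int f_{j-1}\,(\mathbf 1_{\Omega_{j-1}}-\mathbf 1_{\Omega_j}*\phi_j)\le|\Omega_{j-1}\setminus\Omega_j|\sup f_{j-1}.$$
Summing over $j$ and using $X(E)\le\int_\Omega f_0$ proves (4). For (5), note that the points within distance $y\in[1,w]$ of $\partial K\cup\partial(K\cap H)$ have volume $O(yw^{d-1})$. ∎

### B. Group structure on the line and in the plane

**Proposition 2.** *For $d\le2$, the game does not saturate.*

For $d=1$, delete from $[0,3n]$ the $J$ intervals $(3j,3j+3)$ that contain no agent. Applying (1) to the remaining intervals gives $X([0,3n])\le t(3n-2J+1)$. Since $\mathbb EJ=ne^{-3\lambda}$, the intensity of the survivors is below $t=t/\kappa$.

For the rest of this subsection let $d=2$, and suppose that the game saturates at $t$. Let $\mathcal G$ be the $t$-outcome and $X$ its survivors, of intensity $\rho=t/\kappa$. For a disc of radius $\ell$, the expected gap between the two sides of (1) is only $O(\ell)$. We will show that the number of survivors in the disc has Gaussian fluctuations of order $\ell$, so that it sometimes violates (1).

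#### 1) Adding and removing survivors

A finite set $S$ is *blocking* if $U_S>t$ and $S\succ G$ for every $G\in\mathcal G$ that it meets. A locally finite set $Z$, disjoint from the groups, is *admissible* if $Z\cup\bigcup\mathcal G$ contains no blocking set. Equivalently, $\mathcal G$ is a $t$-outcome of that population. The set $X$ is admissible, and subsets of admissible sets are admissible.

We use the Mecke formula [16]: for $f\ge0$,
$$\mathbb E\sum_{x_1,\dots,x_k\in\eta\text{ distinct}}f(x_1,\dots,x_k,\eta)=\lambda^k\int\mathbb Ef(x_1,\dots,x_k,\eta\cup\{x_1,\dots,x_k\})\,dx.$$
It implies that outcomes remain almost surely unique after adding almost any finite set $Z$ to $\eta$. So all points of $Z$ survive in $\eta\cup Z$ exactly when $X\cup Z$ is admissible, and the groups are then unchanged.

Fix a bounded region $E$. Apply the formula to the event $X\cap E=\{x_1,\dots,x_k\}$, divide by $k!$, and sum over $k$. We obtain:

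(G) *Given $\mathcal G$ and $X\setminus E$, the set $X\cap E$ is a Poisson process of intensity $\lambda$ conditioned on $X$ being admissible.*

Let $F=\{y\notin\eta:X\cup\{y\}\text{ is admissible}\}$ be the set of *free* locations.

**Lemma 6.** *For a disc $B$ of radius $\ell\ge2$,*
$$\mathbb P\big(X(B)\le\rho|B|/2\big)=O(\ell^{-2}),\qquad\mathbb P(F\cap B=\emptyset)=O(\ell^{-2}\log\ell).$$

*Proof.* We may assume that $\ell$ is large. Call a disc *depleted* if the first event holds for it, and let $q$ be the probability of that event. Take a large square $T$. Let $J$ count the depleted discs of radius $\ell$ that lie in $T$ and have centers in $3\ell\mathbb Z^2$. Apply (4) to $T$ with these discs removed, splitting the integral according to whether $\delta$ exceeds a parameter $L\ge\ell$. This gives
$$\frac{X(T)}\rho\le|T|-J\pi(\ell-1)^2+\frac{J\pi\ell^2}2+\frac{C|T|}L+CJ(L+\ell\log L)+o(|T|).$$
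Choose $L=c\ell^2$ with $c$ small. The terms containing $J$ then sum to at most $-J\ell^2$. We have $\mathbb EX(T)=\rho|T|$ and $\mathbb EJ=(1+o(1))\,q|T|/(9\ell^2)$. Letting $T$ grow yields $q=O(\ell^{-2})$.

Inner balls of groups contain no survivors. Hence the probability that a group with $1+D_G\in[j,2j)$ meets a given disc of radius $j$ is $O(j^{-2})$. Let $\Pi$ be the expected number of ordered pairs of distinct agents in $B$ that share a group. For each power of two $j\le\ell$, cover $B$ by $O(\ell^2/j^2)$ discs of radius $j$. By the Poisson tail bound, groups with $1+D_G\in[j,2j)$ contribute $O(j^4\cdot j^{-2})$ pairs per disc. All larger groups together contribute $O(\ell^4\cdot\ell^{-2})$. Thus $\Pi=O(\ell^2\log\ell)$.

Next, suppose that $x,y\in F$ but $X\cup\{x,y\}$ is not admissible. We claim that, outside a null set, $x$ and $y$ share a group in the $t$-outcome of $\eta\cup\{x,y\}$. They do not both survive, and distinct groups of utility above one almost surely have distinct utilities. So if the claim fails, there is a threshold $s\ge t$ at which exactly one of them survives, say $y$. That $s$-outcome is also the $s$-outcome of $\eta\cup\{x\}$. But $x$ survives there because $x\in F$, a contradiction.

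Let $a=\lambda|F\cap B|$ and $I=\lambda^2\iint_{B^2}\mathbb P(X\cup\{x,y\}\text{ is admissible})\,dx\,dy$. The Mecke formula and the claim give
$$\mathbb E[X(B)(X(B)-1)]=\mathbb E[aX(B)]=I,\qquad\mathbb Ea^2\le I+\Pi.$$
Therefore $\mathbb E(X(B)-a)^2\le\rho|B|+\Pi=O(\ell^2\log\ell)$. If $F\cap B=\emptyset$, then $B$ is depleted or $X(B)-a>\rho|B|/2$. Markov's inequality completes the proof. ∎

#### 2) A binary description

Tile the plane by square *cells* of area $1/\lambda$, indexed by $\mathbb Z^2$. A cell with at least two survivors is *crowded*. If cell $z$ has exactly one survivor, let $x_z$ be her location and set $\sigma_z=1$. Otherwise set $\sigma_z=0$ and choose $x_z$ uniformly in the cell, independently of everything else. We call $x_z$ the *site* of the cell. Let $\omega$ record $\mathcal G$, the survivors in crowded cells, and all sites.

Given $\omega$, a binary pattern specifies a set of survivors: those in crowded cells, together with the sites that are switched on. The pattern is admissible if this set is. Switching on a crowded cell is forbidden, and we count it as creating a blocking set of diameter zero. A Poisson variable of mean one takes the values 0 and 1 equally often, so (G) implies:

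(U) *Given $\omega$ and the values of $\sigma$ outside a finite set $Q$ of cells, $\sigma_Q$ is uniform over the admissible patterns.*

Below, the lengths $b$ and $g$ are measured in cell sides. A square $Q$ of $b\times b$ cells is *$g$-tight* if switching on one more site of $Q$ creates a blocking set of diameter at least $g$.

**Lemma 7.** *For $2\le g\le b$, the square $Q$ is $g$-tight with probability $O(b^2g^{-4}\log g)$.*

*Proof.* Let $S\cup\{x_z\}$ be such a blocking set, with $S\subseteq\eta$ and diameter $D$. Replacing $x_z$ by any $y\notin\eta$ in the inner ball of this set does not decrease its utility. So $F$ misses this ball, unless a group meeting $S$ has exactly the utility of $S\cup\{x_z\}$. In that case the group almost surely has diameter $D$ too, and $F$ misses its inner ball.

In both cases $F$ misses a disc of radius $D/4$ within distance $2D$ of $x_z$. Cover $Q$ by $O(b^2/g^2)$ squares of side $g$. For each square and each dyadic range of $D$, this disc contains one of $O(1)$ fixed discs of comparable radius. Sum the bounds of Lemma 6. ∎

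#### 3) Chains of patterns

A *chain* is a sequence of patterns, each obtained from the previous one by switching on one site. The *rank* of a pattern is its number of ones. The rank of a uniform element of a chain with $n$ elements has variance $v(n)=(n^2-1)/12$.

By [13], a product of chains with $n_1,\dots,n_m$ elements can be partitioned into chains whose ranks are symmetric about the middle rank of the product. Fix such a partition for each $(n_1,\dots,n_m)$. All these chains have the same mean rank. Thus, if a uniform element of the product lies on a chain with $\tilde n$ elements, the law of total variance gives
$$\mathbb E\,v(\tilde n)=\sum_iv(n_i). \tag{6}$$
This identity carries fluctuations from one scale to the next without losing a constant factor.

Let $b_0$ be a large integer, let $N_0=1$, and define
$$g_k=\lceil b_k^{0.9}\rceil,\quad M_k=\lceil b_k^{0.05}\rceil,\quad b_{k+1}=M_k(b_k+g_k),\quad N_{k+1}=M_kN_k,\quad\bar n_k=N_kb_k^{0.01}.$$
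Then $N_k\le b_k$, and $b_k/N_k$ is bounded in $k$ for fixed $b_0$.

A *level-$k$ block* is a square of $b_k\times b_k$ cells. Its *frame* consists of the $g_k$ layers of cells around it. Divide a level-$(k+1)$ block into $M_k^2$ squares of side $b_k+g_k$. The level-$k$ blocks in their lower left corners are its *children*. No child meets the frame of another.

A pattern is *locally admissible* in a level-$k$ block $Q$ if it has no blocking set of diameter below $g_k$ that contains a site of $Q$. We partition $\{0,1\}^Q$ into chains, depending only on $\omega$ and the pattern in the frame, as follows.

1. At level zero, pair the patterns that differ only in the lower left cell. At higher levels, for each setting of the cells of $Q$ outside its children, form all products of the children's chains and split each product into symmetric chains. Call the results *uncut chains*.
2. Cut each chain at the step, if any, where local admissibility is lost.
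3. Break every chain with more than $\bar n_k$ elements into single patterns.

To *resample* a block is to replace its pattern by a uniform element of its chain. This does not change the chains of blocks that, together with their frames, are disjoint from it.

**Lemma 8.** *The following hold with constants independent of $b_0$ and $k$.*

*(a) Independently resampling $m$ level-$k$ blocks, none of which meets another or its frame, changes the law of $(\omega,\sigma)$ by $O(mb_k^{-1/2})$ in total variation.*

*(b) For a level-$(k+1)$ block $Q$, the uncut chain through $\sigma_Q$ contains an inadmissible pattern with probability $O(M_k^4b_k^{-1/2})$.*

*Proof.* The admissible patterns on a chain form an initial segment, and by (U) they are equally likely. Suppose that chains have at most $n$ elements. Then the probability that the chain through $\sigma_Q$ contains an inadmissible pattern is at most $n$ times the probability that $\sigma_Q$ has an inadmissible successor.

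For a level-$k$ block, the successor is locally admissible. If it is inadmissible, the block is therefore $g_k$-tight. By Lemma 7, the chain contains an inadmissible pattern with probability
$$O(\bar n_kb_k^{-1.6}\log b_k)=O(b_k^{-1/2}).$$
On entirely admissible chains, resampling preserves the law. This proves (a) for one block. The general case follows from the triangle inequality, since Markov kernels do not increase total variation distance.

For (b), an uncut chain has at most $M_k^2\bar n_k$ elements. Each of its steps moves along the chain of one child, so an inadmissible successor makes one of the $M_k^2$ children $g_k$-tight. ∎

Let $n_Q$ be the number of elements of the chain through $\sigma_Q$. For a block $Q$ of level $k\ge1$, define
$$V_Q=\sum_{Q'\text{ child of }Q}v(n_{Q'}),\qquad u_k=\inf_{Q\text{ of level }k}\mathbb E\min(V_Q/N_k^2,1).$$

**Lemma 9.** *If $b_0$ is large enough, then $u:=\inf_{k\ge1}u_k>0$.*

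*Proof.* A level-zero block whose lower left site is on has $n_Q=2$. Hence $u_1\ge\mathbb P(\sigma_0=1)/4$. This bound does not depend on $b_0$, and it is positive by (G), since $\rho>0$.

Let $Q$ have level $k+2$ and children $Q_i$, and write $b=b_k$. Resample all $O(b^{0.21})$ grandchildren of $Q$. By Lemma 8(a), the law changes by $O(b^{-0.29})$. The numbers $V_{Q_i}$ do not change. Let $\tilde n_i$ be the number of elements of the uncut chain through the new pattern of $Q_i$. Given the original $(\omega,\sigma)$, the $\tilde n_i$ are independent, and $v(\tilde n_i)$ has mean $V_{Q_i}$ by (6).

A symmetric chain with more than $\bar n_{k+1}$ elements contains an element at least $(\bar n_{k+1}-1)/2$ above the middle rank. By Hoeffding's inequality, the conditional probability that $\tilde n_i>\bar n_{k+1}$ is therefore at most
$$M_k^2\bar n_k\exp\Big(-\frac{c\,\bar n_{k+1}^2}{M_k^2\bar n_k^2}\Big)\le M_k^2\bar n_k\exp(-cb^{0.001}).$$
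In particular, $v(\tilde n_i)$ has conditional variance $O(\bar n_{k+1}^4)$. It follows that
$$N_{k+2}^{-2}\,\mathbb E\Big|\sum_i\big(v(\tilde n_i)-V_{Q_i}\big)\Big|=O\big(b_{k+1}^{0.02}/M_{k+1}\big)=O(b^{-0.03}).$$

By Lemma 8 and the tail bound just proved, with probability $1-O(b^{-0.1})$ none of these uncut chains is cut or broken. The new value of $V_Q$ then equals $\sum_iv(\tilde n_i)$. Finally, $\sum_iV_{Q_i}/N_{k+2}^2$ is the average of the numbers $V_{Q_i}/N_{k+1}^2$. Since $\min(\cdot,1)$ is bounded, Lipschitz and concave on $[0,\infty)$, we conclude that
$$u_{k+2}\ge u_{k+1}-O(b_k^{-0.03}).$$
The sum of these errors tends to zero as $b_0\to\infty$. ∎

*Proof of Proposition 2 for $d=2$.* Fix $b_0$ as in Lemma 9. Let $Q$ have level $k+1$, let $N=N_{k+1}$, and let $B$ be the disc circumscribed about $Q$. Define the slack
$$\Delta=t(1+\operatorname{diam}B)^2-X(B).$$
By (1), $\Delta\ge0$. Saturation gives $\mathbb E\Delta=t(1+2\operatorname{diam}B)=O(N)$.

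Resample the children of $Q$, and let $\Delta'$ be the new slack. By Lemma 8(a), the laws of $\Delta$ and $\Delta'$ differ by $o(1)$ in total variation as $k\to\infty$. Given $(\omega,\sigma)$, write $\Delta'=\bar\Delta-Z$, where $\bar\Delta$ is the conditional mean. Then $Z$ is a sum of independent symmetric variables, each bounded by $\bar n_k=o(N)$, and has variance $V_Q$.

By symmetry and Markov's inequality, there is a constant $a$ such that
$$\mathbb P(\bar\Delta>aN)\le2\,\mathbb P(\Delta'>aN)\le u/4$$
for large $k$. By Lemma 9, $\mathbb P(V_Q\ge uN^2/2)\ge u/2$. So with probability at least $u/4$, both $\bar\Delta\le aN$ and $V_Q\ge uN^2/2$. On this event we apply the Berry–Esseen theorem to $Z$. With $\Phi$ the standard normal distribution function, it gives
$$\mathbb P(\Delta'<0)\ge\frac u4\Big(1-\Phi\big(a\sqrt{2/u}\big)\Big)-o(1).$$
This contradicts $\mathbb P(\Delta<0)=0$. ∎

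We obtain our first main result.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $d\le2$ or $\kappa\lambda<1$. Then almost surely $\eta$ has exactly one stable partition. Moreover, there is $\alpha=\alpha(d,\lambda)$ such that, with probability $1-O(1/n)$, the stable partition of $\eta\cap W_n$ has the following properties.*

1. *Every group has diameter and size at most $(\log n)^\alpha$.*
2. *Every agent at distance at least $(\log n)^\alpha$ from $\partial W_n$ has the same group as in the stable partition of $\eta$. It is also her group in a local game involving only agents within distance $(\log n)^\alpha$ of her.*

*Proof.* By Propositions 1 and 2, some $t<1$ is tame. Its outcomes are the stable partitions, so Lemma 4 gives existence and uniqueness. Tameness bounds the diameters, and the Poisson tail bound then bounds the sizes. Property 2 follows from Lemmas 1 and 2 after increasing $\alpha$. ∎

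### C. Group structure in three or more dimensions

Let $d\ge3$. The difficulty is now that one large group disturbs the agents around it, and could thereby trigger further large groups. We first show that large groups are nearly round, so that each touches an earlier group only in a small spot.

**Lemma 10.** *In a $(t,r)$-outcome of a finite population, let $G$ have territory $K$ and sufficiently large diameter $D$. Let $H$ be the territory of an earlier group, or a half-space containing no agents. Then*
$$|K\setminus H|\ge\kappa D^d-CD^{d-1}\log D, \tag{7}$$
*and this also holds for $H=\emptyset$. Moreover, for $0\le w\le D$,*
$$\operatorname{diam}(K\cap H^{+w})\le C\sqrt{D\big(w+D^{1-1/(2d)}\big)}. \tag{8}$$

*Proof.* We have $U_G(1+D)^d=\#G\le X_G(K\setminus H)$, so (5) gives (7). By the isodiametric inequality, $|K\cap H|=O(D^{d-1}\log D)$.

Put $y=D^{1-1/(2d)}$, so that $y^d$ is much larger than $D^{d-1}\log D$. The body $(K-K)/2$ lies in $B(0,D/2)$, and has volume at least $|K|$ by the Brunn–Minkowski inequality. It therefore cannot miss a cap of height $y$. So $K$ has width at least $D-2y$ in every direction.

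Fix a direction and let $p$ be a lowest point of $K$. Since $K\subseteq B(p,D)$, the part of $K$ within height $z$ of its top lies in a cap of this ball of height $z+2y$. That part has diameter $O(\sqrt{D(z+y)})$.

If $\operatorname{diam}H<y$, then (8) is immediate. Otherwise $|H\cap B(x,y)|\ge cy^d$ for every $x\in H$. For a territory, this follows by applying (7) to the earlier group and shrinking $H$ towards $x$. Consequently $H$ is disjoint from the convex set $K_-=\{x:B(x,y)\subseteq K\}$, and a hyperplane separates the two.

By (7), $K$ contains a ball of radius $cD$. Shrinking $K$ towards its center shows that every point of $K$ is within $O(y)$ of $K_-$. So $K\cap H^{+w}$ lies within height $O(y)+w$ of the top of $K$, in the direction normal to the hyperplane. This proves (8). ∎

The *scale* of $G$ is the power of two $L$ with $L\le1+D_G<2L$. By (7), territories of a large scale $L$ have volume at least $cL^d$ and pairwise overlaps $o(L^d)$. Inclusion–exclusion then gives:

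(P) *For large $L$, only $O(1)$ territories of scale $L$ meet any ball of radius $L$.*

#### 1) Bad locations

Fix $\beta=1/(40d)$, $m=\lceil4/\varepsilon\rceil$ and $p=100dC_0/\varepsilon$. Assume that $\lambda$ is large in terms of $d$, and put
$$\Lambda=\lambda^{1/\varepsilon},\qquad t_0=\kappa\lambda(1-\Lambda^{-2}).$$
We define *bad* pairs $(x,L)$, where $x\in\mathbb Z^d$ and $L$ is a scale. If $L<\Lambda$, the pair is bad when some convex $K\subseteq B(x,3dL)$ has
$$\eta(K)>\lambda|K|+\kappa\lambda L^{d-1}/2.$$
If $L\ge\Lambda$, put $r=L^\varepsilon$. The pair is bad when one of the following holds.

1. Some agent in $B(x,3dL)$ is not $r$-calm.
2. The bound (2) fails at threshold $\infty$ or at some threshold in $L^{-2}\mathbb Z\cap[0,\kappa\lambda+1]$.
3. There are $m$ bad pairs $(x_i,L_i)$ with $r/2\le L_i\le L^{1-\beta}$ and $x_i\in B(x,5dL)$, such that the $x_i$ are more than $20dL^{1-\beta}$ apart.

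**Lemma 11.** *The pair $(x,L)$ is bad with probability at most $\max(L,\Lambda)^{-p}$.*

*Proof.* Let $L<\Lambda$. Bronshtein's theorem gives $\exp(O(L^{(d-1)/2}))$ sets such that every $K$ lies in one of volume at most $|K|+\kappa L^{d-1}/4$. For each, an excess of $\kappa\lambda L^{d-1}/4$ agents has probability at most $\exp(-c\lambda L^{d-2})$. Since $d-2\ge(d-1)/2$, the total is at most $e^{-c\lambda/2}\le\Lambda^{-p}$.

For $L\ge\Lambda$ we use induction. Whether $(x,L)$ is bad depends only on $\eta\cap B(x,10dL)$, so the $m$ events in condition 3 are independent. That condition has probability at most
$$\big(CL^{d+1}(L^\varepsilon/2)^{-p}\big)^m\le L^{-2p}.$$
By Lemmas 1 and 3, the probabilities of conditions 1 and 2 decay faster than any power of $L$. ∎

Let $n$ be large in terms of $\lambda$, and let $L_n$ be the largest power of two not exceeding $n/(8d)$. Let $t$ be the least number in $[t_0,\kappa\lambda]$ such that
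$$\kappa\rho_{L^\varepsilon}(s)\le s(1+1/L)\quad\text{for all }s>t\text{ and all scales }L\in[\Lambda,L_n]. \tag{9}$$
This number exists, since $\kappa\lambda$ satisfies (9) and the condition is preserved under decreasing limits.

A *base point* of a group is a point of $\mathbb Z^d$ within distance $\sqrt d$ of one of its members. Distances between groups refer to their territories.

**Lemma 12.** *Let $W$ be a cube and $r'\in[2,\infty]$. In the $(t,r')$-outcome of $\eta\cap W$, let $G$ have scale $L\le L_n$ and base point $x$. Then either $(x,L)$ is bad, or $L\ge\Lambda$ and there is an earlier group of scale at least $L^{2/\varepsilon}$ within distance $L$ of $G$.*

*Proof.* Let $K$, $D$ and $s$ be the territory, diameter and utility of $G$. If $L<\Lambda$, then
$$\#G>t_0(1+D)^d\ge\kappa\lambda\big(D^d+L^{d-1}-\Lambda^{-2}(2L)^d\big)\ge\lambda|K|+\kappa\lambda L^{d-1}/2,$$
so $(x,L)$ is bad.

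Now let $G$ be the earliest counterexample, so that $L\ge\Lambda$. Put $r=L^\varepsilon\le r'$ and $h=h(r)$. The members of $G$ are $r$-calm and survive at threshold $s$. By Lemma 2, each belongs to $X^r_s$ unless she is within distance $h$ of $W^c$ or of an earlier group of diameter above $r$. We cover these exceptional locations in $K$ in three steps.

*Large neighbors.* The set $W^c$ is a union of $2d$ half-spaces. Earlier groups within distance $L$ of $G$ have scale below $L^{2/\varepsilon}$. By (P), only $O(L^{\beta d})$ of them have scale above $L^{1-\beta}$, and only $O(\log L)$ have scale at least $L$. By (8), each half-space and each such group of scale above $L^{1-\beta}$ contributes a subset of $K$ of diameter $O(L^{1-1/(4d)})$.

*Small neighbors at bad pairs.* Every remaining relevant group has scale $\ell\in[r/2,L^{1-\beta}]$ and a base point in $B(x,5dL)$. Since condition 3 fails at $(x,L)$, the $h$-neighborhoods of those at bad pairs lie in fewer than $m$ balls of radius $O(L^{1-\beta})$.

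*Other small neighbors.* By the choice of $G$, each of these lies within distance $\ell$ of an earlier territory $H$ of scale at least $\ell^{2/\varepsilon}\ge L$. Its $h$-neighborhood thus lies in $H^{+w}$, where $w=4L^{1-\beta}$. This $H$ is within distance $L$ of $G$, so there are $O(\log L)$ choices for it. By (8), each $K\cap H^{+w}$ has diameter $O(L^{1-\beta/2})$.

Cover each of these sets by $O(1)$ half-open dyadic cubes of side comparable to its diameter bound, and keep the maximal cubes. We get $J=O(L^{1/40})$ disjoint cubes $Q_j$, of sides $w_j$, with
$$\sum_jw_j^{d-1}\log L=o(L^{d-1}),\qquad(J+1)L^\gamma=o(L^{d-1}).$$

If $s\le\kappa\lambda$, round $s$ up to $s'\in L^{-2}\mathbb Z$. Otherwise set $s'=\infty$. In both cases, by (9) or because $\rho_r(\infty)=\lambda$,
$$\kappa\rho_r(s')\le s(1+1/L)+2L^{-2}.$$
Apply (2) to $K$ and to each $K\cap Q_j$, and apply (5) to $X_G$ on each $K\cap Q_j$. Using $|K|\le\kappa D^d$ and $D<2L$, we obtain
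$$\#G\le X^r_{s'}\Big(K\setminus\bigcup_jQ_j\Big)+\sum_jX_G(K\cap Q_j)\le s\big(D^d+(2+o(1))D^{d-1}\big).$$
The $o(1)$ term depends only on $d$ and $L$, and $L\ge\Lambda$ is large. This contradicts $\#G=s(1+D)^d\ge s(D^d+3D^{d-1})$. ∎

#### 2) The giant group

**Theorem 2.** *Under Assumptions 1 and 2, let $d\ge3$. There is $\lambda_0(d)$ such that for every $\lambda\ge\lambda_0(d)$, with probability $1-O(1/n)$, the stable partition of $\eta\cap W_n$ has a group of at least*
$$\frac{\kappa}{2(8d)^d}\,\lambda n^d$$
*agents.*

*Proof.* Put $R=n^\varepsilon$. We first show that forbidding diameters above $R$ leaves too many survivors:
$$\kappa\rho_R(t)\ge t(1+4d/n). \tag{10}$$

All groups of a $(t,R)$-outcome in a cube have scale at most $L_n$. Starting from any group and applying Lemma 12 repeatedly, we reach a bad pair $(x,\ell)$. Here $\ell$ is at least the scale of the initial group, and $x$ is within distance $O(\ell)$ of it.

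Let $r=L^\varepsilon$ for a scale $L\in[\Lambda,L_n]$, and suppose that $X^r_t$ and $X^R_t$ differ on $[0,1]^d$. By Lemma 2, either an agent there is not $r$-calm, or there is a bad pair $(x,\ell)$ with $\ell\ge r/2$ and $\|x\|=O(h(r)+\ell)$. By Lemmas 1 and 11, this has probability at most $L^{-8}$. Similarly, if $X^R_t$ and $\eta$ differ on $[0,1]^d$, there is a bad pair $(x,\ell)$ with $\|x\|=O(\ell)$. This has probability at most $\Lambda^{-8}$. Cauchy–Schwarz now gives
$$|\rho_R(t)-\rho_{L^\varepsilon}(t)|\le2\lambda L^{-4},\qquad\lambda-\rho_R(t)\le2\lambda\Lambda^{-4}. \tag{11}$$

If $t=t_0$, the second bound gives $\kappa\rho_R(t)\ge t(1+\Lambda^{-2}/2)$, which implies (10) for large $n$. If $t>t_0$, then the minimality of $t$ and the monotonicity of the finitely many functions in (9) give a scale $L\in[\Lambda,L_n]$ with $\kappa\rho_{L^\varepsilon}(t)\ge t(1+1/L)$. The first bound in (11) then gives $\kappa\rho_R(t)\ge t(1+1/(2L))$, which again implies (10).

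Let $B=B(0,n/4)$. By Lemmas 1, 3 and 11, the following hold with probability $1-O(1/n)$:

- all agents in $B$ are $R$-calm;
- there is no bad pair $(x,\ell)$ with $x\in W_{2n}$ and $\ell\ge R/2$;
- $X^R_t(B)\ge\rho_R(t)|B|-n^\gamma$.

Since $\gamma<d-1$, the last bound and (10) give
$$X^R_t(B)\ge t(n/2)^d(1+4d/n)-n^\gamma>t(1+n/2)^d.$$
If the $t$-outcome of $\eta\cap W_n$ had no group of diameter above $R$, its survivors in $B$ would be $X^R_t\cap B$ by Lemma 2. This would violate (1).

So let $G$ be the earliest group of diameter above $R$. It is not at a bad pair, and no earlier group has a larger scale. By Lemma 12, its scale exceeds $L_n$, so $1+D_G>n/(8d)$. The group $G$ belongs to the stable partition, and
$$\#G>t(1+D_G)^d\ge\frac{\kappa\lambda}2\Big(\frac n{8d}\Big)^d.\qquad∎$$

## V. Conclusion and Future Work

For Poisson populations with unit resources and utility $k/(1+D)^d$, the stable partition has a giant group at some intensity if and only if $d\ge3$. On the line and in the plane it is unique and locally determined at every intensity. In higher dimensions it is local at low intensity and has a giant group at high intensity.

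For $d\ge3$, we do not know whether a single critical intensity separates the two regimes. In the plane, our proof is by contradiction and does not show how group sizes grow with $\lambda$. The results concern one equilibrium with a fixed tie-breaking rule, and other acceptance equilibria may behave differently. Unequal resources, and costs based on the volume and surface area of the territory, also remain open.
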